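# How Many Atoms Does Non-Linear Matrix Factorization Need to Match Kernel PCA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear matrix factorization approximates a feature matrix $\phi(X)$ by $\phi(D)C$, where the columns of $D$ are points of the data space. The principal components of $\phi(X)$ need not be features of any points, so a good rank-$r$ approximation does not directly provide a small dictionary. We determine how many atoms guarantee an error no larger than that of the best rank-$r$ approximation. For Gaussian and polynomial kernels on bounded data in dimension $m\ge r$, the answer is $\Theta(r^{3/2})$, regardless of the dimension and the sample size. If a factor $1+\varepsilon$ is allowed, it is $\Theta(\min\{r/\varepsilon,r^{3/2}\})$. The dictionary is computable in polynomial time. In contrast, matching the error with data columns takes $\Theta(r^{3/2}+\sqrt{rm})$ atoms. For ranks between $m$ and any fixed power of $m$, we determine the number of data columns up to a constant, and show that free atoms save at most a logarithmic factor.

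## I. Introduction

Data near a nonlinear manifold often form a matrix $X\in\mathbb R^{m\times n}$ of high rank whose image under a feature map $\phi$ is nearly low-rank. Kernel principal component analysis (PCA) finds the best low-rank approximation of $\phi(X)$, but each component involves all $n$ data points. The robust non-linear matrix factorization (RNLMF) of Fan, Yang and Udell [1] instead uses the model
$$\phi(X)\approx\phi(D)C,\qquad D\in\mathbb R^{m\times d},\quad C\in\mathbb R^{d\times n}.\tag{1}$$
Its time and space costs are governed by the number $d$ of atoms. The model is motivated by the approximate low rank of $\phi(X)$, yet its left factor is restricted to features of actual points. This leads to our question: *how large must $d$ be for (1) to be as accurate as rank-$r$ kernel PCA on every data set?*

## II. Related work and our contribution

### A. Kernel dictionary learning

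Model (1) also appears in [2], [3]. For the Gaussian kernel, [1, Corollary 1] bounds its error when the bandwidth exceeds the radius of the data and $d$ is at least the exact rank of a polynomial feature matrix. That bound does not compare (1) with kernel PCA. Landmarks outside the data are also used in the Nyström method, where they may be cluster centroids [4], [5] or may be optimized for alignment with the leading eigenfunctions [6]. We know of no earlier matching bounds on the number of free atoms needed to reach the kernel PCA error.

### B. Column subset selection

Let $K$ be the Gram matrix of $n$ vectors, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. The squared error of their best rank-$r$ approximation is $\tau_r(K)=\sum_{i>r}\lambda_i$. For $J\subseteq[n]$, let $\mathrm{err}_K(J)$ be the sum of squared distances from the vectors to the span of those indexed by $J$.

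For $d\le\operatorname{rank}K$, volume sampling draws a set $J$ of size $d$ with probability proportional to $\det K_{JJ}$. Let $\mathbb S_i$ denote the $i$th elementary symmetric polynomial. For $r\le d$,
$$\mathbb E\,\mathrm{err}_K(J)=(d+1)\frac{\mathbb S_{d+1}(\lambda)}{\mathbb S_d(\lambda)}\le\frac{d+1}{d+1-r}\,\tau_r(K).\tag{2}$$
The identity is due to Deshpande et al. [7] and the inequality to Guruswami and Sinop [8]. A set whose error is at most this expectation can be found deterministically in polynomial time [9].

Thus $O(r/\varepsilon)$ columns give error $(1+\varepsilon)\tau_r(K)$ for $0<\varepsilon\le1$, and this is optimal for general matrices [8]. At $\varepsilon=0$, the proof in [8] gives $O(\sqrt{rn})$ columns, which grows with the sample size. Dereziński, Khanna and Mahoney [10] obtain better approximation factors under assumptions on the spectrum. We make no such assumptions.

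### C. Contributions of this paper

First, we construct a dictionary of $O(r^{3/2})$ atoms that matches rank-$r$ kernel PCA on bounded data. Second, we prove that this order is optimal among all dictionaries, however ill-conditioned. Third, we determine the corresponding number of data columns for all ranks polynomial in $m$. This shows when moving atoms off the data gives a polynomial saving. The main new tool for the upper bounds is a stable version of Macaulay's theorem, which controls eigenvalue tails of Hadamard powers.

## III. Dictionary size in non-linear matrix factorization

### A. Problem formulation

We consider the two kernels of [1]:
$$\text{RBF: }\exp\big(-\|x-y\|^2/(2\sigma^2)\big),\qquad\text{Poly: }(x^\top y+c)^q,\quad c>0.$$
Replace $x$ by $x/\sigma$ in the first case. In the second, replace $x$ by $x\sqrt{q/c}$ and divide the kernel by $c^q$. As in [1, Lemma 1], both kernels then have the feature map
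$$\phi(x)=s(x)\big(\sqrt{\alpha_u}\,x^{\otimes u}\big)_{u\ge0},\qquad\alpha_0=\alpha_1=1,\quad0\le(u+1)\alpha_{u+1}\le\alpha_u.\tag{3}$$
For RBF, $s(x)=e^{-\|x\|^2/2}$ and $\alpha_u=1/u!$. For Poly, $s(x)=1$ and $\alpha_u=\binom qu q^{-u}$.

Fix $\beta>0$. We assume that the rescaled data satisfy $\|x_i\|^2\le\beta$. The bandwidth assumption of [1, Corollary 1] implies this with $\beta=1$.

Write $G=X^\top X$, $s=(s(x_i))_{i\le n}$ and $S=\operatorname{diag}(s)$. With $\odot$ denoting the entrywise product, the kernel matrix is
$$K=\sum_{u\ge0}\alpha_u\,(ss^\top)\odot G^{\odot u}.\tag{4}$$
The factorization error of a dictionary is
$$\mathcal E(D)=\min_C\|\phi(X)-\phi(D)C\|_F^2 .$$

Given $m,r\ge1$ and $\varepsilon\in[0,1]$, let $d_{\rm free}$ be the least $d$ such that every such data set in $\mathbb R^m$, of any size, has a dictionary of at most $d$ atoms with
$$\mathcal E(D)\le(1+\varepsilon)\,\tau_r(K).$$
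Define $d_{\rm col}$ in the same way, with the atoms required to be columns of $X$. We set $1/0=\infty$. The symbols $\lesssim$ and $\asymp$ hide constant factors, and all projectors are orthogonal.

### B. Main results

**Theorem 1.** *Let the kernel be RBF, or Poly with $q\ge2$. If $m\ge r$, then*
$$d_{\rm free}\asymp\min\{r/\varepsilon,\ r^{3/2}\}.$$
*The constant in the lower bound is absolute. The upper bound holds for every $m$, with constant $e^{O(1+\beta)}$.*

**Theorem 2.** *Let $j\ge1$ be an integer and $m^{j-1}\le r\le m^j$. Let the kernel be RBF, or Poly with $q\ge j+1$. Put*
$$\kappa=\min\Big\{1/\varepsilon,\ r^{1/(2j)}+\sqrt{m^j/r}\Big\}.$$
*Then $d_{\rm col}\asymp r\kappa$. If $j\ge2$, then also*
$$\frac{r\kappa}{\log(2\kappa)}\lesssim d_{\rm free}\le d_{\rm col}.$$
*The constants depend only on $j$ in the lower bounds, and only on $j$ and $\beta$ in the upper bound.*

Table I lists the first four regimes. For $r=1$, a bounded number of free atoms suffices, while order $\sqrt m$ data columns can be necessary.

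**Table I.** Order of the dictionary size for $\varepsilon=0$.

| Rank | Data columns | Free atoms |
|---|---|---|
| $1\le r\le m^{1/2}$ | $\sqrt{rm}$ | $r^{3/2}$ |
| $m^{1/2}\le r\le m$ | $r^{3/2}$ | $r^{3/2}$ |
| $m\le r\le m^{4/3}$ | $m\sqrt r$ | $m\sqrt r$, up to a logarithm |
| $m^{4/3}\le r\le m^2$ | $r^{5/4}$ | $r^{5/4}$, up to a logarithm |

Some dependence on the radius is unavoidable.

**Proposition 1.** *For the RBF kernel with $r=1$, $\varepsilon=0$ and $\beta=m/4$, we have $d_{\rm free}\ge\beta/3$.*

**Remark 1.** The upper bounds apply in particular to a denoised matrix $\hat X-E$ of RNLMF whose columns lie in the ball. They concern the factorization loss only, and do not bound the penalty on $C$.

## IV. Construction of the dictionary

### A. Select columns by volume sampling

Sampled columns lose some energy in the leading eigenspace, but they also capture some of the tail. The gain covers the loss if the tail is not too diffuse.

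**Lemma 1.** *Let $K\succeq0$, $M\ge r$ and $0<\theta\le1$. Suppose $\sum_{r<i\le M}\lambda_i(K)\ge\theta\,\tau_r(K)$, and put $d=r+\lceil2\sqrt{rM}/\theta\rceil$. Then either $\operatorname{rank}K\le d$, or the expectation in (2) is at most $\tau_r(K)$. In both cases some $J$ with $|J|\le d$ has $\mathrm{err}_K(J)\le\tau_r(K)$.*

### B. Control the tail by Hadamard powers

Macaulay's bound on Hilbert functions [11] implies that if $G\succeq0$ and $G^{\odot j}$ has rank $r$, then $G^{\odot(j+1)}$ has rank $O(r^{1+1/j})$. The same exponent holds for approximate rank, with no dependence on the dimension.

**Lemma 2.** *For each $j\ge1$ there is $A_j\ge1$ with the following property. If $G,L\succeq0$ and $G_{ii}\le\beta$ for all $i$, then for every $r\ge1$,*
$$\tau_{\lfloor A_jr^{1+1/j}\rfloor}\big(G^{\odot(j+1)}\odot L\big)\le A_j\,\beta\,\tau_r\big(G^{\odot j}\odot L\big).$$

The proof is an operator analogue of the split into high and low degrees used in triangle counting [12]. The lemma shows that our kernel matrices always satisfy the hypothesis of Lemma 1.

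**Lemma 3.** *Let $K$ have the form (4), where $s$ is any vector and $G\succeq0$ has rank at most $m$ and diagonal entries at most $\beta$. For $j,r\ge1$, put $M=\binom{m+j}{j}+\lfloor A_jr^{1+1/j}\rfloor$. Then*
$$\sum_{r<i\le M}\lambda_i(K)\ge\tfrac12e^{-2A_j\beta}\,\tau_r(K).$$

### C. Move the atoms by projection

Free atoms remove the dependence on $m$. Put $N=\lceil(1+e^\beta)r\rceil$. Let $W$ be the span of the $N$ leading left singular vectors of $XS$, with $W=\mathbb R^m$ if $m\le N$. Let $Y=P_WX$ be the projected data, and set
$$K_W=\sum_{u\ge0}\alpha_u\,(ss^\top)\odot(Y^\top Y)^{\odot u}.\tag{5}$$
The weights $s$ in (5) are those of the original points.

**Lemma 4.** *If $\mathrm{err}_{K_W}(J)\le\tau_N(K_W)$, then the dictionary $D=[y_i]_{i\in J}$ satisfies $\mathcal E(D)\le\tau_r(K)$.*

### D. The overall algorithm

**Algorithm 1.** *Input:* $X$, $r$, $\beta$.

1. Compute $N$, $W$ and $Y$ from the singular value decomposition of $XS$.
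2. Form $K_W$ by (5).
3. Set $M=N+1+\lfloor A_1N^2\rfloor$ and $d=N+\lceil4e^{2A_1\beta}\sqrt{NM}\rceil$.
4. If $\operatorname{rank}K_W\le d$, let $J$ index a basis of its columns. Otherwise choose $d$ indices by derandomized volume sampling for $K_W$ [9].

*Output:* $D=[y_i]_{i\in J}$ and the least squares coefficients $C$.

The number of arithmetic operations and kernel evaluations is polynomial in $m$ and $n$.

## V. Data that require large dictionaries

### A. Reduction to one homogeneous layer

As the data shrink to a point, the layers of (3) separate in scale. This is the flat limit, studied for example in [13]. We use two scales to isolate part of one layer.

Fix $w\in\{1,2\}$ and integers $p\ge w$ and $a\ge1$ with $pa\le m$. Put $h=p-w$. Split the first $(h+1)a$ coordinates of $x$ into blocks $t_1,\dots,t_h,\xi\in\mathbb R^a$, and define
$$\psi(x)=t_1\otimes\cdots\otimes t_h\otimes\xi^{\otimes w}.$$
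For $I=(i_1,\dots,i_h)\in[a]^h$, write $e_I=e_{i_1}\otimes\cdots\otimes e_{i_h}$, with $e_I=1$ if $h=0$. Call a matrix $B$ *admissible* if each column has the form $e_I\otimes\xi^{\otimes w}$. Positive multiples of admissible matrices are admissible.

**Lemma 5.** *Let $\alpha_p>0$ and let $B$ be admissible. There are data sets $X_\delta$, tending to zero as $\delta\to0$, and numbers $\gamma_\delta>0$ with the following properties. The matrix $\psi(X_\delta)$ is a multiple of $B$. For every $r_0$, and uniformly over all dictionaries $D$,*
$$\tau_{r_0+pa^{p-1}}(K)\le\gamma_\delta\big(\tau_{r_0}(B^\top B)+o(1)\big),$$
$$\mathcal E(D)\ge\gamma_\delta\Big(\min_C\|B-\psi(D)C\|_F^2-o(1)\Big).$$

### B. Counting the spans of dictionaries

A net on the atoms does not give a net on their spans, because nearly coincident atoms can generate derivatives of the feature map. We apply the norming-set method [14], [15] to exterior products instead.

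**Lemma 6.** *Let $F(z)$ be a matrix with $b$ columns whose entries are polynomials of degree at most $p$ in $z\in\mathbb R^\nu$. For an integer $\ell\ge1$, put $H=\binom{\nu+pb\ell}{\nu}$. There is a set $\mathcal Q$ of at most $H$ rank-$b$ projectors such that, whenever $F(z)$ has rank $b$, the projector $P$ onto its range satisfies*
$$\min_{Q\in\mathcal Q}\|P-Q\|_F^2\le\frac{4\log H}{\ell}.$$

### C. The hard instances

**Lemma 7.** *There are absolute constants $c_0>0$ and $k_0\ge25$ with the following property. Let $k\ge k_0$ and $\rho$ be integers with $a^{w-1}\le\rho\le a^w/(8k^2)$, and put $r_0=\rho a^h$. In each case below, there is an admissible $B$ such that*
$$\tau_{r_0}(B^\top B)\le1\qquad\text{and}\qquad\min_C\|B-\psi(D)C\|_F^2\ge1+\frac1{4k}$$
*for all the indicated dictionaries.*

- *(a) $w=1$, and $\psi(D)$ consists of at most $r_0k$ multiples of columns of $B$.*
- *(b) $w=2$, and $D$ has at most $c_0r_0k/(p\log k)$ atoms.*
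- *(c) $w=p=2$, $\rho=a$, and $D$ has at most $c_0r_0k$ atoms.*

Part (a) is the construction analyzed in [8, Section 6]. In (b) and (c), the points $\xi$ lie on a union of random $k$-dimensional subspaces. PCA captures the projector onto each subspace with one component. Such a projector has about $ka$ parameters, whereas an atom has at most $pa$. This is the source of the factor $k$.

## VI. Conclusion

On bounded data in dimension at least $r$, model (1) needs order $r^{3/2}$ atoms in the worst case to match rank-$r$ kernel PCA. Free atoms improve on data columns by an unbounded factor when $m/r^2\to\infty$, and by at most a logarithmic factor when $m\le r\le m^{O(1)}$. We have not determined whether that logarithm is necessary. The dependence on $\beta$ also remains open, between linear and exponential growth.

## Appendix

We repeatedly use the Schur product theorem and the monotonicity of eigenvalues in the semidefinite order.

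### A. Proof for Lemma 1

Assume $\operatorname{rank}K>d$ and normalize $\tau_r(K)=1$. Put $g=d-r$ and $\mu=(\lambda_l)_{l>r}$. Let $\mu_{-l}$ be $\mu$ without its $l$th entry. The entries of $\mu_{-l}$ sum to at most one, so $i\,\mathbb S_i(\mu_{-l})\le\mathbb S_{i-1}(\mu_{-l})$. For $i\ge g$ this gives
$$\mathbb S_i(\mu)=\mathbb S_i(\mu_{-l})+\mu_l\mathbb S_{i-1}(\mu_{-l})\ge(1+g\mu_l)\,\mathbb S_i(\mu_{-l}).$$
Put $V=\sum_l\mu_l/(1+g\mu_l)$. Since $(i+1)\mathbb S_{i+1}(\mu)=\sum_l\mu_l\mathbb S_i(\mu_{-l})$, we obtain
$$\mathbb S_{i+1}(\mu)\le\frac{V}{g+1}\,\mathbb S_i(\mu)\qquad(i\ge g).$$
Apply this termwise to
$$\mathbb S_{d+1}(\lambda)=\sum_{u=0}^r\mathbb S_u(\lambda_1,\dots,\lambda_r)\,\mathbb S_{d+1-u}(\mu).$$
It follows that the expectation in (2) is at most $\frac{d+1}{g+1}V\le(1+r/g)V$.

Cauchy–Schwarz on the first $M-r$ entries of $\mu$ gives
$$V=1-g\sum_l\frac{\mu_l^2}{1+g\mu_l}\le1-\frac{g\theta^2}{M+g\theta}.$$
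Since $g\theta\ge r+\sqrt{rM}$, we have $(g\theta)^2\ge r(M+g\theta)$. Hence $V\le1-r/g$, and the expectation is at most one. ∎

### B. Proof for Lemma 2

Let $G$ and $L$ be the Gram matrices of $x_i\in\mathbb R^m$ and $z_i\in\mathbb R^n$. Put
$$t=j+1,\qquad\Delta=2r^{1/j},\qquad\delta_u=(2t)^{-u-1},\qquad\mathcal H_u=(\mathbb R^m)^{\otimes u}\otimes\mathbb R^n.$$
Let $\mathcal S\subseteq\mathcal H_t$ consist of the tensors symmetric in the first $t$ factors. An operator on $\mathcal H_u$ acts on $\mathcal H_t$ through the last $u+1$ factors. Ranks, traces and Frobenius norms refer to the space on which an operator is originally defined.

*Claim.* Let $0\le u\le j$, and let $P$ be a projector on $\mathcal H_u$ of rank less than $\Delta^u$. If $\|v-Pv\|\le\delta_u\|v\|$ on a subspace $\mathcal U\subseteq\mathcal S$, then $\dim\mathcal U\le u\,\delta_j^{-2t}\Delta^t$.

For $u=0$ we have $P=0$, so $\mathcal U=\{0\}$. Let $u\ge1$ and write $\delta=\delta_u$. Let $F\succeq0$ be the partial trace of $P$ over its first factor. It acts on $\mathcal H_{u-1}$ and has trace less than $\Delta^u$. Let $H$ project onto its eigenspaces with eigenvalues at least $\Delta$, and put $H^\perp=I-H$. Then
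$$\operatorname{rank}H<\Delta^{u-1},\qquad H^\perp FH^\perp\preceq\Delta I.$$

Write $\mathcal H_t=(\mathbb R^m)^{\otimes k}\otimes\mathcal H_{u-1}$ with $k=t-u+1$. Let $P_i$ be the copy of $P$ acting on the $i$th factor and $\mathcal H_{u-1}$. By symmetry, $\|v-P_iv\|\le\delta$ for every unit $v\in\mathcal U$.

We construct projectors $R_i$, acting on the first $i$ factors and $\mathcal H_{u-1}$, such that
$$\operatorname{rank}R_i\le\Delta^u(\Delta/\delta^2)^{i-1},\qquad\|(I-R_i)H^\perp v\|\le2i\delta\tag{6}$$
for every unit $v\in\mathcal U$. The projector $R_1$ onto the range of $H^\perp P_1$ satisfies (6).

Given $R_{i-1}$, consider $T=R_{i-1}H^\perp P_i$ on the first $i$ factors and $\mathcal H_{u-1}$. Tracing out the $i$th factor gives
$$\|T\|_F^2=\operatorname{Tr}(R_{i-1}H^\perp FH^\perp)\le\Delta\operatorname{rank}R_{i-1}.$$
Let $R_i$ project onto the left singular vectors of $T$ with singular values above $\delta$. The rank bound in (6) follows. The distance bound follows from $\|H^\perp v-Tv\|\le(2i-1)\delta$ and $\|(I-R_i)T\|\le\delta$.

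The subspace $\{v\in\mathcal U:R_kH^\perp v=0\}$ has codimension at most $\delta_j^{-2t}\Delta^t$ in $\mathcal U$. On it, $\|v-Hv\|\le2t\delta\|v\|=\delta_{u-1}\|v\|$. The induction hypothesis for $H$ proves the claim.

Now let $P$ project onto a best rank-$r$ subspace for the vectors $x_i^{\otimes j}\otimes z_i$. Consider the quadratic form $\|v-Pv\|^2$ on $\mathcal S$. Let $\mathcal U$ be spanned by its eigenvectors with eigenvalues at most $\delta_j^2$. By the claim, $\dim\mathcal U\le A_jr^{1+1/j}$ with $A_j=j2^t\delta_j^{-2t}$.

The vectors $v_i=x_i^{\otimes t}\otimes z_i$ lie in $\mathcal S$ and have Gram matrix $G^{\odot t}\odot L$. They satisfy
$$\sum_i\operatorname{dist}(v_i,\mathcal U)^2\le\delta_j^{-2}\sum_i\|v_i-Pv_i\|^2\le\delta_j^{-2}\beta\,\tau_r(G^{\odot j}\odot L).\qquad∎$$

### C. Proof for Lemma 3

Put $\Lambda=2A_j\beta$ and $\alpha'_u=\sum_{v\ge0}\Lambda^v\alpha_{u+v}$. By (3), $\alpha_{u+v}\le\alpha_u/v!$. Therefore
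$$\alpha_u\le\alpha'_u\le e^\Lambda\alpha_u,\qquad\Lambda\alpha'_{u+1}\le\alpha'_u.$$
Define $K_u=(ss^\top)\odot G^{\odot u}$, $K'=\sum_u\alpha'_uK_u$ and $L=\sum_{u\ge j}\alpha'_uK_{u-j}$. Then $K\preceq K'\preceq e^\Lambda K$, and
$$G^{\odot j}\odot L\preceq K'\preceq\sum_{u\le j}\alpha'_uK_u+\Lambda^{-1}G^{\odot(j+1)}\odot L.$$
The sum over $u\le j$ has rank at most $\binom{m+j}j$. Lemma 2 thus gives $\tau_M(K')\le\frac12\tau_r(K')$. Consequently,
$$\sum_{r<i\le M}\lambda_i(K)\ge e^{-\Lambda}\big(\tau_r(K')-\tau_M(K')\big)\ge\tfrac12e^{-\Lambda}\tau_r(K).\qquad∎$$

### D. Proof for Lemma 4

Let $G_W=Y^\top Y$ and $\nu=\lambda_{N+1}(SGS)$. Telescoping the powers gives
$$K-K_W=\big(S(G-G_W)S\big)\odot F,\qquad F=\sum_{u\ge1}\alpha_u\sum_{v=0}^{u-1}G^{\odot v}\odot G_W^{\odot(u-1-v)}.$$
The first factor is positive semidefinite with norm $\nu$. The matrix $F$ is positive semidefinite with diagonal entries at most $\sum_uu\alpha_u\beta^{u-1}\le e^\beta$. Hence $K-K_W\preceq(\nu I)\odot F\preceq e^\beta\nu I$.

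Also $K_W\succeq SG_WS$, so $\lambda_i(K_W)\ge\nu$ for $i\le N$. Since $N-r\ge e^\beta r$,
$$\sum_{i\le r}\lambda_i(K)\le\sum_{i\le r}\lambda_i(K_W)+re^\beta\nu\le\sum_{i\le N}\lambda_i(K_W).$$

The projection of $\phi(x_i)$ onto $\mathcal F_W=\bigoplus_uW^{\otimes u}$ is $\frac{s(x_i)}{s(y_i)}\phi(y_i)$. These projections have Gram matrix $K_W$. As the columns of $\phi(D)$ lie in $\mathcal F_W$,
$$\mathcal E(D)=\operatorname{Tr}(K-K_W)+\mathrm{err}_{K_W}(J)\le\operatorname{Tr}K-\sum_{i\le N}\lambda_i(K_W)\le\tau_r(K).\qquad∎$$

### E. Proof for Lemma 5

For each column $e_I\otimes\xi^{\otimes w}$ of $B$, take the data point
$$x=(\delta e_{i_1},\dots,\delta e_{i_h},\delta^p\xi,0).$$
Then $\psi(X_\delta)=\delta^{h+pw}B$ and $S\to I$. Every coordinate of $\phi$ is $s(x)$ times a multiple of a monomial. Divide the nonzero rows of $\phi(X_\delta)$ into four groups.

1. *Degree less than $w$ in $\xi$.* Apart from the factor $s(x)$, each row is a function of $I$ times one of at most $wa^{w-1}$ monomials in $\xi$. These rows have rank at most $wa^{p-1}$.
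2. *Degree $w$ in $\xi$, with some block $t_i$ absent.* The function of $I$ now omits one index. These rows have rank at most $ha^{h-1}a^w=ha^{p-1}$.
3. *Degree $w$ in $\xi$ and degree one in each $t_i$.* These coordinates consist of $p!/w!$ copies of $\sqrt{\alpha_p}\,s(x)\psi(x)$.
4. *All other rows.* Each entry is $s(x)\le1$ times a constant times a power of $\delta$ with exponent at least $h+pw+1$. The constants are square-summable by (3). These rows therefore have Frobenius norm $O(\delta^{h+pw+1})$.

Put $\gamma_\delta=\alpha_p(p!/w!)\,\delta^{2(h+pw)}$. Keep groups 1 and 2, whose total rank is at most $pa^{p-1}$. Approximate group 3 with rank $r_0$, and discard group 4. This proves the first inequality.

Restricting the residual to group 3 gives
$$\mathcal E(D)\ge\gamma_\delta\min_C\|BS-\psi(D)C\|_F^2 .$$
Distance to a subspace is 1-Lipschitz and $BS\to B$. Thus the second inequality holds uniformly in $D$. ∎

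### F. Proof for Lemma 6

Let $\mathcal Z$ be the closure of the set of normalized exterior products of the columns of the full-rank matrices $F(z)$. It is a compact set of unit decomposable $b$-vectors. Before normalization, the $\ell$th tensor power of this exterior product is a polynomial in $z$ of degree at most $pb\ell$. Hence the vectors $\zeta^{\otimes\ell}$, $\zeta\in\mathcal Z$, span a space of dimension at most $H$.

Choose among them a basis $(\zeta_i^{\otimes\ell})$ of maximal volume. By Cramer's rule, every $\zeta^{\otimes\ell}$ has coefficients in $[-1,1]$ in this basis. Taking the inner product with $\zeta^{\otimes\ell}$ gives $1\le\sum_i|\langle\zeta,\zeta_i\rangle|^\ell$. Thus $|\langle\zeta,\zeta_i\rangle|\ge H^{-1/\ell}$ for some $i$.

Let $P$ and $Q$ be the projectors associated with $\zeta$ and $\zeta_i$, and let $\vartheta_1,\dots,\vartheta_b$ be the principal angles between their ranges. Since $|\langle\zeta,\zeta_i\rangle|=\prod_u\cos\vartheta_u$,
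$$\|P-Q\|_F^2=2\sum_u\sin^2\vartheta_u\le-4\sum_u\log\cos\vartheta_u\le\frac{4\log H}\ell.\qquad∎$$

### G. Proof for Lemma 7

It suffices to obtain the required ratio between the two bounds, since $B$ can be rescaled.

**Part (a).** Put $n_0=8k^2$ and fix $\eta\in(0,1]$. For each $I$, take $\rho$ mutually orthogonal groups of $n_0$ vectors in $\mathbb R^a$, each with Gram matrix $\eta I+\mathbf 1\mathbf 1^\top$. This is possible because $\rho n_0\le a$. The resulting $B$ has $r_0$ orthogonal groups, and $\tau_{r_0}(B^\top B)=\eta r_0(n_0-1)$.

By a Schur complement computation, selecting $y$ columns of a group leaves the error
$$\eta(n_0-y)\Big(1+\frac1{y+\eta}\Big)$$
in that group. This function is convex and decreasing, and the average of $y$ over the groups is at most $k$. The ratio is therefore at least $(1-\frac1{8k})(1+\frac1{2k})\ge1+\frac1{4k}$.

**Parts (b) and (c).** Here $a\ge8k^2$. Identify $\xi^{\otimes2}$ with $\xi\xi^\top$. Assign to each $l\in[r_0]$ an index $I(l)$, using each index $\rho$ times. Let $U_l=[u_{l1},\dots,u_{lk}]$ be the first $k$ columns of independent Haar matrices in $SO(a)$. Let $B$ have the columns
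$$2^{-k/2}\,e_{I(l)}\otimes\big(U_l\omega/\sqrt k\big)^{\otimes2},\qquad l\in[r_0],\quad\omega\in\{\pm1\}^k.$$
Define the unit vectors
$$v_l=e_{I(l)}\otimes\frac{U_lU_l^\top}{\sqrt k},\qquad y_{lii'}=e_{I(l)}\otimes\frac{u_{li}\otimes u_{li'}+u_{li'}\otimes u_{li}}{\sqrt2}\quad(i<i').$$
Averaging over the signs gives
$$BB^\top=\frac1k\sum_lv_lv_l^\top+\frac2{k^2}\Omega,\qquad\Omega=\sum_l\sum_{i<i'}y_{lii'}y_{lii'}^\top.\tag{7}$$
The trace is $r_0$. Projecting onto the span of the $v_l$ shows that
$$\tau_{r_0}(B^\top B)\le r_0(1-1/k).\tag{8}$$

Let $\bar v_l$ be $v_l$ with $U_lU_l^\top$ replaced by its traceless part, and put $\Gamma=\sum_l\bar v_l\bar v_l^\top$. Then $\|v_l-\bar v_l\|^2=k/a$. The traceless symmetric matrices form an irreducible representation of $SO(a)$ of dimension at least $a^2/2$. Hence $\mathbb E\,\bar v_l\bar v_l^\top$ is supported on block $I(l)$ and has norm at most $2/a^2$.

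*Step 1: with probability at least $2^{-r_0}$,*
$$\|\Gamma\|_F^2\le12r_0\quad\text{and}\quad\|\Omega\|\le c_3,\tag{9}$$
*where $c_3$ is an absolute constant.*

Both matrices are block diagonal, with $a^h\le r_0$ independent blocks. Consider one block $I$. We have $\mathbb E\|\Gamma_I\|_F^2\le\rho+2\rho^2/a^2\le3\rho$. Also $\Omega_I\preceq TT^\top$, where $T$ has the columns $u_{li}\otimes u_{li'}$ with $I(l)=I$ and $i\ne i'$. We show that $\mathbb E\|T\|\lesssim1$.

Realize $U_l$ through the QR decomposition $G_l=U_lR_l$ of an $a\times k$ standard Gaussian matrix. The entries of $R_l$ are independent of each other and of $U_l$. The off-diagonal entries are centered, and the diagonal entries have mean at least $\sqrt{a/2}$. Form $T_G$ like $T$, using the columns of $G_l$. Then $\mathbb E[T_G\mid U]$ is $T$ times a diagonal matrix with entries at least $a/2$. Thus $\mathbb E\|T\|\le\frac2a\mathbb E\|T_G\|$.

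Next take a uniformly random $J\subseteq[k]$, and set to zero all columns of $T_G$ except those with $i\in J$ and $i'\notin J$. The average of the result is $T_G/4$. For fixed $J$, the surviving columns are distributed as a submatrix of
$$Z=[G_1\otimes G_1',\dots,G_\rho\otimes G_\rho'],$$
where the $G_l'$ are independent copies. Hence $\mathbb E\|T_G\|\le4\,\mathbb E\|Z\|$.

We use the following theorem [16, Corollary 2.2 and Lemma 2.5]. A matrix $Z$ with centered jointly Gaussian entries, and at most $n'\ge2$ rows and columns, satisfies
$$\mathbb E\|Z\|\lesssim\|\mathbb EZZ^\top\|^{1/2}+\|\mathbb EZ^\top Z\|^{1/2}+\|\operatorname{Cov}Z\|^{1/2}(\log n')^{3/2},$$
where $\operatorname{Cov}Z$ is the covariance matrix of its entries.

Conditionally on the $G_l$, our $Z$ is such a matrix with $n'=a^2$. The three norms are, respectively,
$$k\|[G_1,\dots,G_\rho]\|^2,\qquad a\max_l\|G_l\|^2,\qquad\max_l\|G_l\|_F^2\le k\max_l\|G_l\|^2.$$
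The standard Gaussian estimates give $\mathbb E\|[G_1,\dots,G_\rho]\|\le\sqrt a+\sqrt{\rho k}$ and $\mathbb E\max_l\|G_l\|\le\sqrt a+\sqrt k+\sqrt{2\log\rho}\lesssim\sqrt a$. Since $\rho k^2\le a^2$ and $k\le\sqrt a$,
$$\mathbb E\|Z\|\lesssim k\sqrt\rho+a+\sqrt{ka}\,(\log a)^{3/2}\lesssim a.$$
By Markov's inequality, each block satisfies $\|\Gamma_I\|_F^2\le12\rho$ and $\|\Omega_I\|\le c_3$ with probability at least $1/2$. Independence of the blocks gives (9).

*Step 2: for a fixed projector $Q$ of rank at most $r_0k$,*
$$\mathbb P\{\operatorname{Tr}(Q\Gamma)>0.04\,r_0\}\le e^{-c_1akr_0},\tag{10}$$
*where $c_1>0$ is absolute.*

Put $f=(\sum_l\|Q\bar v_l\|^2)^{1/2}$. Then $\mathbb Ef^2\le r_0k\cdot2\rho/a^2\le r_0/(4k)$, so $\mathbb Ef\le0.1\sqrt{r_0}$. The function $f$ is $2/\sqrt k$-Lipschitz on $SO(a)^{r_0}$, equipped with the $\ell_2$-sum of the Frobenius metrics. An $L$-Lipschitz function on this product exceeds its mean by $t$ with probability at most $\exp(-(a-2)t^2/(24L^2))$ [17, Theorem 5.17]. Taking $t=0.1\sqrt{r_0}$ proves (10).

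*Step 3: a bound for all dictionaries.*

Put $c_2=\min\{c_1/2,10^{-5}\}$. We choose $c_0\le1$ small and then $k_0$ large. Let $d$ be the largest permitted number of atoms. The values of $\psi$ span a space of dimension at least $a^p/2\ge d$. Replacing redundant atoms and adding new ones, we may assume that $\psi(D)$ has $d$ independent columns. Let $P_D$ project onto their span. We apply Lemma 6 with $\ell=ak$.

In case (b), take $F=\psi(D)$ and $P=P_D$. There are $d$ columns and at most $pad$ variables, and the degree is $p$. Hence
$$\log H\le pad\log\big(e(1+k)\big)\le3c_0akr_0.$$

In case (c), we have $r_0=a\le d$ once $k_0\ge1/c_0$. Let $P$ project onto an $a$-dimensional subspace of the range of $\psi(D)$ containing every $P_D\bar v_l$. Then $\operatorname{Tr}(P\Gamma)=\operatorname{Tr}(P_D\Gamma)$. This subspace is the range of $F=\psi(D)C$ for some $C\in\mathbb R^{d\times a}$. Now there are $a$ columns and $2ad$ variables, and the degree is three. Hence
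$$\log H=\log\binom{2ad+3a^2k}{2ad}\le2c_0\log\Big(e+\frac{3e}{2c_0}\Big)\,akr_0.$$

In both cases $\log H\le c_2akr_0$ for small $c_0$. By (10), the probability that some $Q\in\mathcal Q$ has $\operatorname{Tr}(Q\Gamma)>0.04\,r_0$ is at most $e^{-c_1akr_0/2}$. For large $k_0$ this is less than $2^{-r_0}$. We can therefore fix an outcome in which (9) holds and no such $Q$ exists. For every $D$, the nearest $Q\in\mathcal Q$ gives
$$\operatorname{Tr}(P_D\Gamma)\le\operatorname{Tr}(Q\Gamma)+\|P-Q\|_F\|\Gamma\|_F\le\big(0.04+\sqrt{48c_2}\big)r_0\le0.1\,r_0.$$

Finally, require $c_0c_3\le0.1$. By (7),
$$\operatorname{Tr}(P_DBB^\top)\le\frac2k\Big(0.1\,r_0+\frac{r_0k}a\Big)+\frac{2c_3d}{k^2}\le\frac{r_0}{2k}.$$
The error is thus at least $r_0(1-\frac1{2k})$, which is at least $1+\frac1{2k}$ times the bound in (8). ∎

### H. Proof for Theorem 2

*Upper bound.* Lemmas 1 and 3 give error at most $\tau_r(K)$ with
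$$O_{j,\beta}\big(\sqrt{rm^j}+r^{1+1/(2j)}\big)$$
columns. For $\varepsilon>0$, inequality (2) gives the alternative bound $O(r/\varepsilon)$.

*Lower bounds.* The features of any ball span a space of dimension at least $\binom{m+j}j\ge r/j!$. Taking $\lceil r/j!\rceil$ points with independent features gives $\tau_r(K)=0$. Hence
$$d_{\rm col}\ge d_{\rm free}\ge r/j!.\tag{11}$$

Consider the two pairs $(p,b)=(j,m)$ and $(p,b)=(j+1,r^{1/j})$. Both satisfy $\alpha_p>0$, $b\le m$ and $b^{p-1}\le r\le b^p$. Put
$$\kappa_p=\min\big\{1/\varepsilon,\sqrt{b^p/r}\big\},\qquad k=\Big\lfloor\frac{\kappa_p}{5(4p)^{p/2}}\Big\rfloor,\qquad a=\Big\lfloor\frac b{2p}\Big\rfloor.\tag{12}$$
Choose a pair with $\kappa_p\ge\kappa/2$. If $k<k_0$, then (11) suffices, so assume $k\ge k_0$. Then $b\ge\kappa_p^2\ge4p$, so $a\ge b/(4p)$. Also $pa\le m$ and $\varepsilon<1/(4k)$.

If $r=1$, then $p=j=1$ and $8k^2\le m$. For small $\delta$, the points $\delta e_1,\dots,\delta e_{8k^2}$ have kernel matrix proportional to $\eta I+\mathbf 1\mathbf 1^\top$ with $0<\eta\le1$. The computation in Lemma 7(a) gives $d_{\rm col}>k$.

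If $r\ge2$, then $pa^{p-1}\le r/2$. For $w\le p$, set $\rho=\lfloor r/(2a^h)\rfloor$. Then
$$\rho\ge a^{w-1},\qquad r/4\le r_0\le r/2,\qquad8k^2r_0\le\frac{r\kappa_p^2}{(4p)^p}\le a^p.$$
Thus Lemma 7 applies, and $r_0+pa^{p-1}\le r$. By Lemma 5 with small $\delta$, there is a data set in the ball on which every dictionary covered by Lemma 7 has $\mathcal E(D)>(1+\varepsilon)\tau_r(K)$.

Taking $w=1$ gives $d_{\rm col}>r_0k\gtrsim r\kappa$. If $j\ge2$, then $p\ge2$, and taking $w=2$ gives
$$d_{\rm free}>\frac{c_0r_0k}{p\log k}\gtrsim\frac{r\kappa}{\log(2\kappa)}.\qquad∎$$

### I. Proof for Theorem 1

Apply Lemmas 3 and 1 to $K_W$, with $j=1$ and with $N$ in place of both $m$ and $r$. They show that the set $J$ in Algorithm 1 satisfies $\mathrm{err}_{K_W}(J)\le\tau_N(K_W)$. Lemma 4 then gives $\mathcal E(D)\le\tau_r(K)$ with at most $e^{O(1+\beta)}r^{3/2}$ atoms. Together with (2), this proves the upper bound.

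For the lower bound, use (12) with $(p,b)=(2,r)$, so that $\kappa_2=\min\{1/\varepsilon,\sqrt r\}$. If $k<k_0$, then (11) with $j=1$ suffices. Otherwise take $w=2$ and $\rho=r_0=a$. Then
$$a\ge r/8,\qquad 8k^2\le a,\qquad r_0+2a\le r\le m,\qquad\varepsilon<1/(4k).$$
Lemmas 7(c) and 5 give $d_{\rm free}>c_0ak\gtrsim r\kappa_2$. ∎

### J. Proof for Proposition 1

Take the $n=2^m$ points of $\{\pm\frac12\}^m$. The constant vector shows that $\lambda_1(K)/n\ge e^{-m/4}\cosh(1/4)^m$.

Let $W$ be the linear span of any $d$ atoms. Their features lie in $\mathcal F_W$. Let $x$ be a uniform data point and let $g$ be standard Gaussian in $W$. The average energy captured by the dictionary is at most
$$e^{-m/4}\,\mathbb E\,e^{\|P_Wx\|^2}=e^{-m/4}\,\mathbb E\,e^{\sqrt2\langle g,x\rangle}\le e^{-m/4}\,\mathbb E\,e^{\|g\|^2/4}\le e^{-m/4}\,2^{d/2}.$$
Therefore $\mathcal E(D)\le\tau_1(K)$ forces $d\ge2m\log_2\cosh(1/4)>m/12=\beta/3$. ∎
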